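# Counting Rabin Resets in Learning Based Control of Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller that learns online often cannot restart its plant, but it can restart the Rabin automaton that tracks its linear temporal logic (LTL) specification. We ask how many such resets are needed before the specification holds for good, on one trajectory of an unknown Markov decision process (MDP) with $n$ states and $k$ actions. We answer this for every suffix-closed specification, that is, every formula equivalent to one of the form $\mathbf G\psi$. The optimal worst-case expected number of resets is $0$, $\Theta(n)$, $\Theta(n\log k)$ or $\Theta(n^2k)$, and a finite test on the automaton decides which. No lower bound on the transition probabilities is assumed. Avoiding an unsafe region costs $(1+o(1))\,n\ln k$ resets, whereas patrolling while avoiding it costs $\Theta(n^2k)$.

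## I. Introduction

Sadigh, Kim, Coogan, Sastry and Seshia [1] proposed learning a controller on the product of an MDP and a deterministic Rabin automaton. For online use they added a heuristic: when the specification is violated, or progress seems to have stalled, return the automaton to its initial state and leave the plant where it is. Such a *Rabin reset* withdraws the claim that the current trace satisfies the specification and makes the claim afresh from the present moment. We ask how often a learner is forced to do this.

Later work has concentrated on rewards and sample complexity. Hahn *et al.* [2] showed that the reward scheme of [1] can fail, and we do not use it. Rare transitions rule out probably approximately correct learning of general LTL objectives [3], [4], although convergence in the limit is possible [5].

Two lines of work are closer to our question. Esparza *et al.* [6] restart an unknown Markov chain until it produces a correct run. Their restarts reset the plant, there are no control actions, and their bound depends on the least transition probability unless that probability is known. Kazemi *et al.* [7] learn absolute liveness properties, such as $\mathbf F\phi$, on one trajectory of a communicating MDP, using penalized jumps to the initial automaton state. This ensures that some suffix satisfies $\phi$. It does not determine how many attempts are needed to announce where such a suffix starts. We know of no earlier tight bounds on that number.

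We show that, for suffix-closed specifications, exactly four growth rates occur. The upper bound $O(n\log k)$ is much smaller than the number of state–action pairs. It holds because the duration of a failed attempt tells the learner how long to test the alternatives. The lower bound $\Omega(n^2k)$ holds because liveness requirements let an adversary make the alternatives usable only a few at a time.

We borrow the rare-transition argument of [3], [4], the semigroup view of $\omega$-regular languages [8], the harmonic analysis of random choice familiar from paging [9], and the device of drawing transitions in advance in stacks [10].

Section II fixes notation. Section III states the classification and gives the algorithm. Section IV classifies the specifications of [1], and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries

Let $\Pi$ be a finite set of atomic propositions and $\Sigma=2^\Pi$. An LTL formula $\phi$ is *suffix-closed* if $w\alpha\models\phi$ implies $\alpha\models\phi$ for all $w\in\Sigma^*$ and $\alpha\in\Sigma^\omega$. It is *prefix-independent* if the converse also holds. All formulas $\mathbf G\psi$ and $\mathbf{FG}\psi$ are suffix-closed, as are their conjunctions and disjunctions. We write $H_j=1+\frac12+\dots+\frac1j$, with $H_0=0$.

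**Definition 1.** A *deterministic Rabin automaton* has finitely many states $Q$, an initial state $q_0$, a transition function $\delta:Q\times\Sigma\to Q$, and pairs $(G_i,B_i)$ of subsets of $Q$. It accepts a word if, for some $i$, the set of states visited infinitely often meets $G_i$ and avoids $B_i$.

We fix such an automaton for $\phi$. Our results use only this automaton, so they also hold for $\omega$-regular specifications.

**Definition 2.** A *labeled MDP* $\mathcal M$ has finitely many states $S$, finite nonempty action sets $\mathcal A(s)$, transition probabilities $P(s,a,s')$, an initial state, and a labeling $L:S\to\Sigma$. An *edge* is a triple $(s,a,s')$ of positive probability, and $E^*$ is the set of edges.

A walk through $s_0,\dots,s_j$ has *trace* $L(s_0)\cdots L(s_{j-1})$. A *bottom component* is a strongly connected component that no edge leaves. The MDP is *communicating* if its graph is strongly connected.

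The *product* moves from $(s,q)$ to $(s',\delta(q,L(s)))$ with probability $P(s,a,s')$. A product state is *winning* if some policy achieves acceptance from it with probability one. A state $s$ is *winning* if $(s,q_0)$ is. We use three standard facts [11], [12].

- **(F1)** From a winning product state, some stationary policy on the product wins with probability one.
- **(F2)** If a set of product states is closed under all transitions, and each member allows acceptance with positive probability, then all its members are winning.
- **(F3)** Under any policy, almost surely every edge of a state–action pair used infinitely often is traversed infinitely often.

The *image* $h(w)$ of a finite word $w$ records its set of letters and, for each $q\in Q$, the state $\delta(q,w)$ and the set of states entered while reading $w$ from $q$. The images form a finite monoid $T$ with $h(ww')=h(w)h(w')$. Only the empty word has image $1$.

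An *idempotent* is an element $e\ne1$ with $e^2=e$. For $t\neq1$, let $t^\#$ be its idempotent power and $\bar t$ a shortest word with image $t$. We call $t$ a *factor* of $t'$ if $t'\in TtT$.

Write $\alpha\sim\beta$ if $w\alpha\models\phi\iff w\beta\models\phi$ for every finite word $w$. In an infinite product of nonempty words, replacing each block by one with the same image preserves the $\sim$-class. Hence $me^\omega$ denotes a well-defined class. We also use the following facts [8].

- **(F4)** Every infinite word is a product $w_0w_1\cdots$ in which $h(w_1)=h(w_2)=\dots=f$ is idempotent and $h(w_0)f=h(w_0)$.
- **(F5)** A finite nonempty semigroup $V$ has a least ideal. This ideal contains an idempotent, and for each idempotent $g$ in it, $gVg$ is a group with identity $g$.

## III. Synthesis with Few Resets

### A. Problem Formulation

A *learner* knows $S$, $\mathcal A$, $L$ and $\phi$, but neither $P$ nor $E^*$. At each time it observes the state $s$, may *reset* the product state to $(s,q_0)$, and chooses an action. It may use memory and randomization. Let $R$ be its total number of resets.

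**Definition 3.** A run is *successful* if $R<\infty$ and the trace from the last reset satisfies $\phi$. If $R=0$, the whole trace must satisfy $\phi$.

The learner may postpone a reset while it explores, so $R$ counts abandoned attempts and not violations. Violations cannot be bounded in terms of the size of the MDP even when $P$ is known, since an unsafe initial state may be left with arbitrarily small probability.

**Definition 4.** An MDP is *recoverable* if every bottom component contains a winning state. A learner is *sound* if it succeeds with probability one on every recoverable MDP.

For suffix-closed $\phi$, even a controller that knows $P$ needs recoverability in order to succeed from every initial state. Indeed, success inside a bottom component yields a reachable winning product state $(s,q)$, and suffix closure makes $s$ winning.

**Definition 5.** The *reset complexity* of $\phi$ is
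$$\rho_\phi(n,k)=\inf_{\text{sound learners}}\ \sup_{\mathcal M}\ \mathbb E[R],$$
where $\mathcal M$ ranges over recoverable MDPs with at most $n$ states and at most $k$ actions per state. We define $\rho^c_\phi\le\rho_\phi$ in the same way, restricting both soundness and the supremum to communicating recoverable MDPs.

Replanning whenever a new edge appears gives a simple baseline.

**Theorem 1.** *For every LTL formula, some sound learner makes at most $|E^*|\le n^2k$ resets.*

The next definition determines when one can do better.

**Definition 6.** An idempotent $e$ is *accepting* if $e^\omega\models\phi$, and *rejecting* otherwise. An accepting idempotent $e$ is *fragile* if some idempotent $z$ satisfies
$$ez=ze=z,\qquad ze^\omega\not\models\phi,\qquad z^\omega\not\models\phi .$$
Let $\mathcal E$ be the set of idempotents that are factors of fragile idempotents.

Informally, a fragile $e$ is a correct routine that an accident $z$ spoils permanently. A rejecting factor of $e$ is a place where the routine can stall.

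**Theorem 2.** *Let $\phi$ be satisfiable and suffix-closed. Exactly one row of the following table applies. The bounds hold for all $k\ge2$ and $n\ge n_0(\phi)$, with constants depending only on $\phi$.*

| Class | Condition | $\rho_\phi(n,k)$ | $\rho^c_\phi(n,k)$ |
|---|---|---|---|
| 1 | $\phi$ is prefix-independent | $0$ | $0$ |
| 2 | $\phi$ is not prefix-independent and $\mathcal E=\emptyset$ | $\Theta(n)$ | $0$ |
| 3 | $\mathcal E\ne\emptyset$ and all its members are accepting | $\Theta(n\log k)$ | $\Theta(n\log k)$ |
| 4 | $\mathcal E$ has a rejecting member | $\Theta(n^2k)$ | $\Theta(n^2k)$ |

*Proof.* The rows are exclusive because a prefix-independent formula has no fragile idempotent. Appendix C proves the upper bounds and Appendix D the lower bounds. The idea in Class 3 is that fragile routines can be enforced by safety objectives, and the set of apparently safe actions only shrinks as edges are discovered. In Class 4, an action can become usable and unusable about $n$ times. ∎

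The class can be computed by inspecting $T$. In particular, by (F4), a suffix-closed $\phi$ is prefix-independent exactly when $me^\omega\models\phi$ for all $m\in T$ and all accepting $e$.

The lower bounds necessarily use small probabilities. If a positive lower bound on the edge probabilities of a communicating MDP is known, a learner can first discover all edges with high probability. The learner of Theorem 1 then needs at most $1+\varepsilon$ resets in expectation.

### B. Synthesis through Randomized Trials

Let $E$ be the set of edges observed so far. A *uniform step* plays a uniformly random action.

A stationary policy is *$E$-winning* from a product state $y$ if, in the product graph given by the policy and $E$, every bottom component reachable from $y$ contains an edge and satisfies the Rabin condition. If such a policy exists from the current product state, the routine **Exploit** follows it until a new edge appears. Otherwise Exploit takes one uniform step.

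For an idempotent $e$, let $\mathcal D_e$ be a deterministic automaton that enters a sink exactly when the image of the word read is not a factor of $e$. It can be chosen with $d_e\le|T|$ non-sink states. Put $d=\sum_{e\in\mathcal E}d_e$.

In the product of $S$ with $\mathcal D_e$, let $Z_e(E)$ be the largest set of non-sink states in which every state has an action whose $E$-successors all lie in the set. Let $A_e(E,y)$ be the set of these *safe* actions at $y$. It is empty outside $Z_e(E)$. Untried actions have no $E$-successors, and all these sets shrink as $E$ grows. We call $e$ *available at $s$* if $s$, paired with the initial state of $\mathcal D_e$, lies in $Z_e(E)$.

Let $C$ be the strongly connected component of the current state in the graph given by $E$. No edge of $E$ leaves $C$, since every visited state can reach the current one. A *phase* lasts until the run leaves $C$. Leaving $C$ either discovers a state or merges components, so there are at most $2n-1$ phases.

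> **Algorithm 1: Learning with few resets (Classes 2 and 3)**
>
> Whenever a new phase begins, abort the current routine and reset. Within a phase, repeat:
>
> 1. If no member of $\mathcal E$ is available at a state of $C$, run Exploit and return to line 1.
> 2. Among the members available in $C$, choose by a fixed rule one that is minimal in the factor preorder. Call it $e$.
> 3. If $e$ is not available at the current state, take a uniform step and return to line 1.
> 4. **Trial.** Reset and start $\mathcal D_e$. Fix $Z=Z_e(E)$. For each $y\in Z$, draw $\pi(y)$ independently and uniformly from $A_e(E,y)$. Follow $\pi$ until the run leaves $Z$. Let $\tau$ be the number of steps taken.
> 5. **Catch-up.** Take uniform steps until every pair $(s,a)$ with $s\in C$ has been used at least $\tau$ times since the trial began.

Minimality in line 2 ensures that an endless trial satisfies $\phi$. Line 5 lets one failed trial eliminate many actions. We prove that, for every $\lambda>1$,
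$$\mathbb E[R]\le 2n+\frac{n\,(dH_k+2\lambda)}{1-\exp(1-\lambda)}. \tag{1}$$

## IV. Case Studies

The rates below are worst cases over all MDPs for the given formula. They are not estimates for the particular models simulated in [1].

### A. The grid world specification

Consider first $\mathbf G\neg\mathsf C$ with $\Pi=\{\mathsf C\}$. Here $\mathcal E=\{h(\emptyset)^\#\}$, where $\emptyset$ is the letter with no true proposition, and $d=1$. The construction in Appendix D, Case 2, with one-letter blocks, gives the lower bound $(n-2)(H_k-1)$. Taking $\lambda=\sqrt{\ln k}$ in (1) yields
$$\rho_{\mathbf G\neg\mathsf C}(n,k)=(1+o(1))\,n\ln k\qquad(n,k\to\infty).$$

The grid world formula of [1] is $\mathbf{GF}\mathsf A\wedge\mathbf{GF}\mathsf B\wedge\mathbf G\neg\mathsf C$. Take
$$x=h(\emptyset)^\#,\qquad e=\big(x\,h(\{\mathsf A\}\{\mathsf B\})\big)^\#,\qquad z=\big(e\,h(\{\mathsf C\})\,e\big)^\#.$$
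Then $z$ shows that $e$ is fragile, and $x$ is a rejecting factor of $e$. Thus patrolling alone costs nothing and avoidance alone costs $\Theta(n\log k)$, but their conjunction costs $\Theta(n^2k)$.

### B. The traffic specification

With queue conditions written as propositions, the traffic formula of [1] is
$$\mathbf{FG}\,p\ \wedge\ \mathbf{GF}\,p_3\ \wedge\ \mathbf{GF}\,p_4\ \wedge\ \mathbf G\big((\sigma\wedge\mathbf X\neg\sigma)\Rightarrow(\mathbf{XX}\neg\sigma\wedge\mathbf{XXX}\neg\sigma)\big).$$
It is in Class 4, as witnessed by
$$x=h(\{p\})^\#,\qquad e=\big(x\,h(\{p,p_3,p_4\})\big)^\#,\qquad z=\big(e\,h(\{\sigma\}\,\emptyset\,\{\sigma\})\,e\big)^\#.$$
Without the last conjunct, which is the minimum green time, it is in Class 1.

### C. Response specifications

For $\mathbf G(\mathsf{req}\Rightarrow\mathbf F\,\mathsf{ack})$, the fragile idempotents are those in which neither proposition occurs. Their idempotent factors are accepting, so one client costs $\Theta(n\log k)$.

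The conjunction for two clients costs $\Theta(n^2k)$. To see this, take $x=h(\{\mathsf{req}_1\})^\#$, $e=(x\,h(\{\mathsf{ack}_1\}))^\#$ and $z=(e\,h(\{\mathsf{req}_2\})\,e)^\#$.

Finally, $\mathbf G(\mathsf C\Rightarrow\mathbf{XF}\,\mathsf C)$ is in Class 2. It is not prefix-independent, and it has no rejecting idempotent and hence no fragile one.

## V. Conclusion

We have determined, up to constants depending on the formula, the number of Rabin resets needed for every suffix-closed specification. For other formulas we prove only the upper bound $n^2k$, and their classification remains open. It would also be useful to understand the trade-off between the number of resets and the time of the last one, which Algorithm 1 does not try to optimize.

## Appendix

### A. Proof of Theorem 1

We first record an observation about Exploit.

**(O)** Almost surely, if an $E$-winning policy is followed forever without meeting a new edge, the run is accepted.

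Indeed, the Markov chain of the policy almost surely enters a recurrent class and traverses all its transitions. If no new edge appears, this class is a reachable bottom component of the graph given by $E$, so it satisfies the Rabin condition.

The learner repeats the following. If there is an $E$-winning policy from $(s,q_0)$ but none from the current product state $(s,q)$, it resets. It then runs Exploit.

The set $E$ is nonempty at the first reset and grows between consecutive resets, so $R\le|E^*|$. Once $E$ stops growing, the learner either follows one policy forever or takes uniform steps forever. In the first case (O) applies. In the second case it almost surely enters a bottom component, observes all its edges and then visits a winning state. By (F1) it would then adopt an $E$-winning policy, so this case has probability zero. ∎

From now on $\phi$ is suffix-closed.

### B. The Structure of a Bottom Component

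**Proposition 1.** *Let $y$ be a state of a finite irreducible labeled Markov chain. Let $T_y$ be the semigroup of images of nonempty closed walks at $y$, and let $g$ be an idempotent in its least ideal. Then:*

*(a) the image of every finite walk from $y$ is a factor of $g$;*

*(b) with positive probability, the trace from $y$ is $\sim g^\omega$.*

*Proof.* (a) Extend the walk to a nonempty closed walk with image $t$. The ideal $T_ytT_y$ contains $g$.

(b) Let $\gamma$ be a closed walk at $y$ with image $g$. With positive probability the run begins with $\gamma$. It then almost surely contains infinitely many further disjoint copies of $\gamma\gamma$. Cut the run in the middle of each copy. The images of the pieces lie in the group $gT_yg$.

Some partial product $m$ of these images recurs infinitely often, and the blocks between its recurrences have image $g$. So the trace is $\sim mg^\omega$. Since a power of $m$ equals $g$, we have $g^\omega\sim\bar m^\omega=\bar m\,\bar m^\omega\sim mg^\omega$. ∎

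**Proposition 2.** *Let $C$ be a bottom component containing a winning state. Suppose that no fragile idempotent is available in $C$ under $E^*$. Then every product state reachable from $C\times\{q_0\}$ is winning.*

*Proof.* Start a stationary winning policy from a winning state of $C$, and let $y=(s,q)$ lie in a recurrent class that it reaches. By suffix closure, the trace from $y$ satisfies $\phi$ almost surely. Let $e$ be an idempotent in the least ideal of $T_y$. By Proposition 1, $e$ is available at $s$ and accepting. Hence $e$ is not fragile.

Let $T_s\supseteq T_y$ be the corresponding semigroup for the chain of uniform steps on $C$. Take $t$ in its least ideal and put $z=(ete)^\#$. Then $z$ lies in that ideal and $ez=ze=z$. Since $e$ is not fragile,
$$zg^\omega\models\phi\quad\text{for some }g\in\{e,z\}.$$
For either value of $g$, Proposition 1(b) gives a policy from $s$ whose trace is $\sim g^\omega$ with positive probability.

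Now take any walk in $C$, with trace $w$. Extend it at both ends to a nonempty closed walk at $s$, with trace $w'ww''$ and image $p$. Let $p'$ be the inverse of $zpz$ in the group $zT_sz$. Then $zpp'=(zpz)p'=z$, so $zpp'g^\omega\models\phi$. Suffix closure gives
$$h(ww'')\,p'g^\omega\models\phi.$$

After $w$, a controller can with positive probability follow the walk for $w''$, then a closed walk with image $p'$, and then produce a trace $\sim g^\omega$. So every reachable product state allows acceptance with positive probability, and (F2) applies. ∎

### C. Upper Bounds in Theorem 2

In Class 1, run the learner of Theorem 1 on a private copy of the automaton and never reset. Some suffix of the trace satisfies $\phi$, and hence so does the whole trace. For Classes 2 and 3 we analyze Algorithm 1.

**Proposition 3.** *Algorithm 1 satisfies (1).*

*Proof.* Define
$$\Phi(E)=\sum_{e\in\mathcal E}\sum_y H_{|A_e(E,y)|}.$$
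This potential lies in $[0,dnH_k]$ and never increases.

Condition on the history at the start of a trial, which fixes $E$, $C$ and $e$. For each pair $(s,a)$ with $s\in C$, draw an infinite stack of independent samples from $P(s,a,\cdot)$, independently of $\pi$. During the trial and its catch-up, the $j$th use of the pair takes the $j$th entry. Unread entries are discarded afterwards. This does not change the law of the run.

Let $E_j$ consist of $E$ and the edges in the first $j$ entries of all stacks. List the pairs $(y,a)$ that are safe for $e$ under $E$ but unsafe under some $E_j$. Order them by the least such $j$, breaking ties by a fixed rule:
$$(y_1,a_1),\dots,(y_N,a_N).$$
This list does not depend on $\pi$.

Let $c_i$ be the number of actions left in $A_e(E,y_i)$ after the first $i-1$ pairs are deleted, and put $c_{N+1}=1$. Let $J$ be the least $i$ with $\pi(y_i)=a_i$, or $N+1$ if there is none. Given the stacks, the values of $\pi$ are independent and uniform, so
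$$\Pr(J=i\mid J\ge i)=1/c_i .$$
Therefore $\Delta=\sum_{i\le J}1/c_i$ satisfies
$$\mathbb E[\Delta]=\sum_i\Pr(J\ge i)/c_i=\sum_i\Pr(J=i)=1 .$$

If some partial sum of the $1/c_i$ exceeds $\lambda$, let $i_0$ be the first index at which this happens. Then
$$\mathbb E[(\Delta-\lambda)^+]\le\sum_{i\ge i_0}\frac{\Pr(J\ge i)}{c_i}=\Pr(J\ge i_0)=\prod_{i<i_0}\Big(1-\frac1{c_i}\Big)\le\exp(1-\lambda).$$
Otherwise $\Delta\le\lambda$. In both cases,
$$\mathbb E[\min(\Delta,\lambda)]\ge1-\exp(1-\lambda). \tag{2}$$

Call a trial *complete* if it and its catch-up both end within the phase. After a complete trial, the learner has observed all of $E_\tau$. The last step of the trial used a pair $(y,\pi(y))$ and left $Z$ along an edge of $E_\tau$, so that pair is unsafe under $E_\tau$. Hence the first $J$ listed pairs are all unsafe under $E_\tau$. Since $H_c-H_{c-1}=1/c$, the potential has fallen by at least $\Delta$.

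Each phase has at most one incomplete trial. Thus, on every run,
$$\sum_{\text{trials}}\min(\Delta,\lambda)\le dnH_k+2n\lambda .$$
Whether a trial starts is decided before its stacks and policy are drawn. By (2), the expectation of the left side is therefore at least $1-\exp(1-\lambda)$ times the expected number of trials. Adding at most $2n-2$ resets for new phases gives (1). ∎

**Proposition 4.** *Suppose that all members of $\mathcal E$ are accepting. Almost surely, if a trial lasts forever, its trace satisfies $\phi$.*

*Proof.* Fix an idempotent $f$ and a set $C\subseteq S$ at none of whose states $f$ is available under $E^*$. The complement of $Z_f(E^*)$ is built from the sink states in at most $nd_f$ rounds. Each round adds the states at which every action has a successor already added.

So from any state of $C$, under any policy, the image of the next $nd_f$ letters fails to be a factor of $f$ with probability at least $p_{\min}^{nd_f}$. Here $p_{\min}$ is the least edge probability. Almost surely, a run that eventually stays in $C$ therefore contains arbitrarily late blocks whose images are not factors of $f$. We discard the exceptional null sets for the finitely many pairs $(f,C)$.

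Now consider an endless trial for $e$ in $C$. By (F4), write its trace as $w_0w_1\cdots$, with $h(w_i)=f$ for $i\ge1$ and $m=h(w_0)=mf$. The trial never reaches the sink, so $m$ is a factor of $e$. Thus $f$ is a factor of $e$ and belongs to $\mathcal E$.

The image of every block of $w_1w_2\cdots$ is a factor of $f$. By the preceding argument, $f$ is available in $C$ under $E^*$, and hence was available when the trial began. By the minimality of $e$, the element $e$ is a factor of $f$. So $m$ is a factor of $f$.

Write $f=umv$. Since $m=mf$, we have $f=(um)fv$, and hence $f=(um)^jfv^j$ for every $j\ge1$. Choose $j$ with $v^{2j}=v^j$. Then $fv^j=f$, so
$$f=(um)^jf=(um)^j=u'm$$
for some $u'\in T$. Since $f$ is accepting, $u'mf^\omega\sim f^\omega\models\phi$. Suffix closure gives $mf^\omega\models\phi$. ∎

*Soundness of Algorithm 1.* Almost surely there are finitely many trials, and $E$ and $C$ are eventually constant. If a trial lasts forever, Proposition 4 gives success. If Exploit follows one policy forever, (O) gives success.

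Otherwise the learner eventually takes only uniform steps. Then, almost surely, $C$ is a bottom component of $\mathcal M$ and all its edges are traversed infinitely often. So every catch-up ends. Moreover, no member of $\mathcal E$ remains available in $C$, since another trial would start.

In particular, no fragile idempotent is available in $C$ under $E^*$. The run has stayed in $C$ since the last reset, or since time zero if there was none. By Proposition 2, the current product state is winning. By (F1), Exploit would then adopt a policy, so this case has probability zero.

Taking $\lambda=2$ in (1) gives $O(n\log k)$ in Class 3. In Class 2 there are no trials, so $R\le2n-2$.

For communicating MDPs in Class 2, simply repeat Exploit and never reset. Uniform steps continued forever would reveal all edges, and by Proposition 2 every reachable product state is winning. So this learner succeeds almost surely, and $\rho^c_\phi=0$. ∎

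### D. Lower Bounds in Theorem 2

Call a state *doomed* if no infinite walk from it has a trace satisfying $\phi$. By suffix closure, a successful run resets after every visit to a doomed state. In particular, it visits doomed states only finitely often.

To *add an edge* $(s,a,s')$ to $\mathcal M$ means to form $\mathcal M^\varepsilon$, for $0<\varepsilon<1$. In $\mathcal M^\varepsilon$, each use of $(s,a)$ is diverted to $s'$ with probability $\varepsilon$ and otherwise behaves as in $\mathcal M$. Whether $\mathcal M^\varepsilon$ is recoverable or communicating does not depend on $\varepsilon$.

**Proposition 5.** *For every learner, $\liminf_{\varepsilon\to0}\mathbb E_{\mathcal M^\varepsilon}[R]\ge\mathbb E_{\mathcal M}[R]$. If $s'$ is doomed in $\mathcal M^\varepsilon$ and the learner succeeds almost surely on every $\mathcal M^\varepsilon$, then*
$$\liminf_{\varepsilon\to0}\mathbb E_{\mathcal M^\varepsilon}[R]\ \ge\ \mathbb E_{\mathcal M}[R]+\Pr\nolimits_{\mathcal M}(I),$$
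*where $I$ is the event that $(s,a)$ is used infinitely often.*

*Proof.* Couple the two runs until the first diversion, using independent coins for the diversions. Let $R_\theta$ count the resets up to time $\theta$. Given the run in $\mathcal M$, with probability at least $(1-\varepsilon)^\theta$ there is no diversion in the first $\theta$ steps. The two runs then have the same $R_\theta$.

If $I$ also holds, a later diversion occurs almost surely. Under the additional hypotheses it forces a reset after time $\theta$. Hence
$$\mathbb E_{\mathcal M^\varepsilon}[R]\ge(1-\varepsilon)^\theta\big(\mathbb E_{\mathcal M}[R_\theta]+\Pr\nolimits_{\mathcal M}(I)\big).$$
Without those hypotheses, the same inequality holds with the last term omitted. Let $\varepsilon\to0$ and then $\theta\to\infty$. ∎

When the additional hypotheses hold, we call $\Pr_{\mathcal M}(I)$ the *gain* of the addition. In each case below we fix a sound learner and add finitely many edges. We choose each $\varepsilon$ small enough, given the earlier choices, that the total loss in Proposition 5 is as small as we like. The sum of the gains is then a lower bound on the learner's worst-case expectation. The states, actions and labels stay fixed throughout.

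**Case 1: Class 2.** Since $\phi$ is not prefix-independent, (F4) gives an accepting idempotent $f$ and an element $p\ne1$ with $pf^\omega\not\models\phi$. Take $r=\lfloor n/(|\bar p|+|\bar f|)\rfloor$ disjoint lassos. Each is a path labeled $\bar p$ followed by a cycle labeled $\bar f$, with one action per state. The run starts in the first lasso.

For $i=1,\dots,r-1$, add an edge from the last state of cycle $i$ to the first state of lasso $i+1$. All these MDPs are recoverable, and the target of each addition is doomed when the edge is added. Before the $i$th addition the run almost surely ends in cycle $i$, so the gain is $1$. Hence $\rho_\phi\ge r-1$.

**Case 2: Class 3.** Let $e$ be fragile, with witness $z$. Arrange $r=\lfloor(n-|\bar z|)/|\bar e|\rfloor$ paths labeled $\bar e$ in a ring. The last state of each of the first $r-1$ paths is a *decision state* with $k$ actions, all leading to the next path. The last state of path $r$ has two actions. One leads to path $1$ directly, and the other leads there through a path labeled $\bar z$.

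We add edges from decision states to the first state of the $\bar z$-path. This state remains doomed, since every trace from it is $\sim ze^\omega$ or $\sim z^\omega$. The MDP is communicating. It is recoverable as long as each decision state keeps an unmodified action.

A successful run visits every decision state infinitely often. By (F3), it almost surely uses modified actions only finitely often. So if a decision state has $c\ge2$ unmodified actions, one of them is used infinitely often with probability at least $1/c$. Add the edge to that action. Doing this for $c=k,\dots,2$ at each decision state gives
$$\rho^c_\phi\ge(r-1)(H_k-1).$$

**Case 3: Class 4.** Let $e$ be fragile with witness $z$, and let $e=uxv$ with $x$ a rejecting idempotent. Replacing $u$ by $eu$ and $v$ by $ve$, we may assume $u,v\ne1$.

*Cells.* A *cell* is a rooted tree whose nodes are paths labeled $\bar x$. The last state of each node has at most $k$ actions. Each action either leads to a child or is an *option* of the cell. A cell with $o\ge2$ options can be built from $\lceil(o-1)/(k-1)\rceil$ nodes.

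Options lead to roots of cells or to one of two special paths:

- The *goal* path is labeled $\bar v\bar u$ and leads to cells specified below.
- The *fail* path is labeled $\bar v\bar z\bar u$ and leads to a uniformly random cell.

Besides the options listed below, every cell has one option leading to fail. So the MDP is communicating whenever some option has an edge to goal.

Every word $\bar u\bar x^j\bar v$ with $j\ge1$ has image $e$. This has three consequences.

1. A walk from goal that avoids fail and visits goal infinitely often satisfies $\phi$, since its trace is a suffix of a word $\sim e^\omega$.
2. A walk that eventually avoids both special paths ends in $\bar x^\omega$, so none of its suffixes satisfies $\phi$.
3. The first state of fail is doomed, since every trace from it has a suffix equivalent to $ze^\omega$, $z^\omega$ or $x^\omega$.

In particular, every successful run visits goal infinitely often.

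*Layout.* There are $r$ cells called *stations*, each with $2k$ options grouped into pairs $1,\dots,k$. There are also $r$ cells called *traps*, each with a *loop* option that initially returns to the same trap. The remaining cells depend on the size of $k$.

- *Design A, for $k\le r$.* There are $k$ *selectors*. Each has options $1,\dots,r$, which initially return to the same selector. At each station, both options of pair $j$ lead to selector $j$. Goal leads to a uniformly random station.
- *Design B, for $k>r$.* There are *gates* $2,\dots,2r$, each with options $1,\dots,r+1$. Option $b$ leads to station $b$, where station $r+1$ means goal. The paired options of a station initially return to that station. Goal leads to station $1$.

The stations use at most $4r$ nodes and the traps use $r$. The selectors use at most $k(1+2r/k)\le3r$ nodes, and the gates use at most $4r$. So we may take $r=\Theta(n)$, uniformly in $k$.

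*Schedule.* For each round $\ell=1,\dots,r$, add edges in the following order.

1. **Retire.** In Design A, if $\ell>1$, add an edge to fail from option $\ell-1$ of every selector. In Design B, add an edge to fail from option $b$ of gate $g$ whenever $b>\max(1,\,g-\ell+1)$, unless it is already present.
2. For each stage $j=1,\dots,k$:
   - **(a) Activate.** In Design A, add an edge to goal from option $\ell$ of selector $j$. In Design B, for each $i$, add edges to gate $i+\ell$ from both options of pair $j$ at station $i$.
   - **(b) Divert.** For $i=1,\dots,r$, add an edge to trap $\ell$ from one option of pair $j$ at station $i$, chosen below.
   - **(c) Close.** Add edges to trap $\ell$ from the remaining option of pair $j$ at every station.
3. **Release.** Add an edge from the loop option of trap $\ell$ to station $1$.

We stop immediately after the last addition of type (b). We show that each addition of type (b) gains at least $1/2$. For all other additions we use only the first assertion of Proposition 5, which does not require recoverability.

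Consider the MDP just before or just after an addition of type (b), in round $\ell$ and stage $j$. Trap $\ell$ is doomed, because its only exit is fail. Call an option *clean* if it has no edge to fail or to trap $\ell$.

*The MDP is communicating and recoverable.* Consider the policy that uses:

- a clean option of pair $j$ at every station;
- the loop option at every released trap;
- option $\ell$ at selector $j$ in Design A, or the largest clean option at each gate in Design B.

Started at goal, this policy reaches neither fail nor an unreleased trap. Released traps can reach station $1$. In Design A, every station can reach goal through selector $j$. In Design B, station $i$ can reach station $i+1$ through gate $i+\ell$, and every gate leads to a station or to goal. So goal is reachable from every cell visited, and is almost surely visited infinitely often. Its first state is therefore winning.

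*Pair $j$ is almost surely used infinitely often at every station.* By soundness and (F3), the learner almost surely visits goal infinitely often and eventually uses only clean options. The pairs $j'<j$ have no clean option.

In Design A, a selector $j'>j$ cannot be left by a clean option, so it is visited finitely often. By (F3), the pairs $j'>j$ are used finitely often. Goal leads to a random station, so every station is visited infinitely often. The claim follows.

In Design B, a clean option of a pair $j'>j$ at station $i$ leads to station $i$, to a released trap, or to a gate $i+\ell'$ with $\ell'<\ell$. The clean options of such a gate have index at most $\max(1,\,i+\ell'-\ell+1)\le i$. In each case the next station has index at most $i$. After a clean option of pair $j$, the next station has index at most $i+1$. So every sufficiently late passage from station $1$ to goal uses pair $j$ at every station. The claim follows again.

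Consequently, just before the addition at station $i$, one of the two options of pair $j$ there is used infinitely often with probability at least $1/2$. We choose that option. There are $r^2k$ additions of type (b), so
$$\rho^c_\phi(n,k)\ge r^2k/2=\Omega(n^2k).$$
Theorem 1 gives the matching upper bound. Since $\rho^c_\phi\le\rho_\phi$, this completes the proof of Theorem 2. ∎

## References

[1] D. Sadigh, E. S. Kim, S. Coogan, S. S. Sastry, and S. A. Seshia, "A learning based approach to control synthesis of Markov decision processes for linear temporal logic specifications," *CDC*, 2014. arXiv:1409.5486.

[2] E. M. Hahn, M. Perez, S. Schewe, F. Somenzi, A. Trivedi, and D. Wojtczak, "Omega-regular objectives in model-free reinforcement learning," *TACAS*, 2019.

[3] C. Yang, M. L. Littman, and M. Carbin, "On the (in)tractability of reinforcement learning for LTL objectives," *IJCAI*, 2022.

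[4] R. Alur, S. Bansal, O. Bastani, and K. Jothimurugan, "A framework for transforming specifications in reinforcement learning," in *Principles of Systems Design*, Springer, 2022.

[5] X.-B. Le, D. Wagner, L. Witzman, A. Rabinovich, and L. Ong, "Reinforcement learning with LTL and ω-regular objectives via optimality-preserving translation to average rewards," *NeurIPS*, 2024.

[6] J. Esparza, S. Kiefer, J. Křetínský, and M. Weininger, "Online monitoring ω-regular properties in unknown Markov chains," arXiv:2010.08347, 2020.

[7] M. Kazemi, M. Perez, F. Somenzi, S. Soudjani, A. Trivedi, and A. Velasquez, "Average reward reinforcement learning for omega-regular and mean-payoff objectives," *Journal of Artificial Intelligence Research*, vol. 85, article 25, 2026.

[8] D. Perrin and J.-É. Pin, *Infinite Words: Automata, Semigroups, Logic and Games*. Elsevier, 2004.

[9] A. Fiat, R. M. Karp, M. Luby, L. A. McGeoch, D. D. Sleator, and N. E. Young, "Competitive paging algorithms," *Journal of Algorithms*, vol. 12, 1991.

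[10] D. B. Wilson, "Generating random spanning trees more quickly than the cover time," *STOC*, 1996.

[11] C. Baier and J.-P. Katoen, *Principles of Model Checking*. MIT Press, 2008.

[12] K. Chatterjee, L. de Alfaro, and T. A. Henzinger, "The complexity of stochastic Rabin and Streett games," *ICALP*, 2005.
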